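# Expected Shapley-Like Scores of Boolean Functions from a Single Expected Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected Shapley-like scores measure what a variable contributes to a Boolean function when the variables are present independently at random. Karmakar, Monet, Senellart and Bressan proved that, for any polynomial-time computable coefficient function and any class of Boolean functions, computing these scores reduces in polynomial time to computing expected values. Their proof chains three reductions, two of them by polynomial interpolation. We give a direct proof that makes one oracle call. A single exact expected value, once rescaled, is an integer whose digits in a suitable base are the sums that make up the score. The proof uses only distributivity and the uniqueness of positional notation.

## 1 Introduction

The Shapley value [8] and the Banzhaf value [1] rate a player of a cooperative game by a weighted sum of its marginal contributions. When the game is a Boolean function, such *Shapley-like* scores rate its variables. When that function describes a query over a database, they rate the facts of the database [4]. If the facts are uncertain, the score becomes a random variable, and one asks for its expectation [3, 6].

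Karmakar, Monet, Senellart and Bressan showed that this expectation is no harder to compute than the probability that the function is true [6, Theorem 3.1]. Their theorem requires the coefficients of the score to be computable in polynomial time, and requires nothing of the class of functions. Its proof, the only one we know of, passes through two intermediate problems. It uses a recurrence to simulate conditioning on a variable, and then two nested interpolations, each solving a Vandermonde system.

In this work we prove the same theorem without the intermediate problems, the recurrence or the interpolations. Once denominators are cleared, the score is a linear combination of polynomially many nonnegative integers with an obvious upper bound. We write them side by side as the digits of one number, and observe that this number is an expected value times a known factor. Packing coefficients into digits is the classical device of Kronecker substitution. Here it also gives a slightly stronger statement, since one oracle call replaces the quadratically many of [6].

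Section 2 fixes the definitions. Section 3 proves the theorem (Theorem 3.1). It then recovers the equivalence between expected Shapley values and expected values, for classes whose functions can be evaluated on the empty set in polynomial time (Corollary 3.4). Section 4 states the consequence for probabilistic databases. We discuss related work, including the origin of each ingredient, in Section 5, and conclude in Section 6.

## 2 Preliminaries

We use the setting of [6].

**Boolean functions.** A Boolean function over a finite set $V$ is a map $\varphi:2^V\to\{0,1\}$. A *class* $\mathcal F$ is any set of representations of such functions, and an input always includes $|V|$ in unary. Rational numbers, including oracle answers, are exact reduced fractions written in binary.

**Expected value.** Let $p=(p_y)_{y\in V}$ be rational numbers in $[0,1]$. For $Z\subseteq W\subseteq V$, put

$$\Pi_W(Z)=\prod_{y\in Z}p_y\prod_{y\in W\setminus Z}(1-p_y),\qquad \mathsf{EV}_p(\varphi)=\sum_{Z\subseteq V}\Pi_V(Z)\,\varphi(Z).$$

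The problem $\mathsf{EV}(\mathcal F)$ is to compute $\mathsf{EV}_p(\varphi)$ from $\varphi\in\mathcal F$ and $p$. We write $\mathsf{EV}_q$ when other probabilities $q$ are used. The symbol $\Pi$ always refers to $p$.

**Shapley-like scores.** A *coefficient function* is a map $c:\mathbb N\times\mathbb N\to\mathbb Q$. It is *tractable* if it is computable in polynomial time from unary arguments. For $x\in Z\subseteq V$, put

$$\mathsf{Score}_c(\varphi,Z,x)=\sum_{E\subseteq Z\setminus\{x\}}c(|Z|,|E|)\,\big[\varphi(E\cup\{x\})-\varphi(E)\big].$$

The Shapley and Banzhaf values come from the tractable functions given, for $\ell<k$, by $c_{\mathrm{Shapley}}(k,\ell)=\ell!\,(k-\ell-1)!/k!$ and $c_{\mathrm{Banzhaf}}(k,\ell)=1$.

**Expected Shapley-like scores.** The *expected score* of $x\in V$ is

$$\mathsf{EScore}_c(\varphi,x)=\sum_{Z\subseteq V,\ x\in Z}\Pi_V(Z)\,\mathsf{Score}_c(\varphi,Z,x).$$

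The problem $\mathsf{EScore}_c(\mathcal F)$ is to compute it from $\varphi\in\mathcal F$, $p$ and $x$.

**Reductions.** The symbol $\le_{\mathsf P}$ denotes polynomial-time Turing reducibility, and $\equiv_{\mathsf P}$ denotes reducibility in both directions.

## 3 Equivalence with Expected Values

### 3.1 From Expected Scores to Expected Values

The following is [6, Theorem 3.1], with the added bound on the number of calls.

**Theorem 3.1.** *Let $c$ be a tractable coefficient function and $\mathcal F$ any class of Boolean functions. Then $\mathsf{EScore}_c(\mathcal F)\le_{\mathsf P}\mathsf{EV}(\mathcal F)$. The reduction makes a single oracle call, on the input function itself.*

*Proof.* Let $\varphi$, $p$ and $x$ be given. Put $n=|V|$ and $W=V\setminus\{x\}$. For $E\subseteq W$, write $\varphi_0(E)=\varphi(E)$ and $\varphi_1(E)=\varphi(E\cup\{x\})$. Let $d$ be the product of the denominators of the $p_y$ for $y\in W$, and let $B=2^nd$.

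*The digits.* For $b\in\{0,1\}$ and $0\le k,\ell<n$, put

$$N_{b,k,\ell}=d\sum_{\substack{E\subseteq Z\subseteq W\\ |Z|=k,\ |E|=\ell}}\Pi_W(Z)\,\varphi_b(E).$$

For $Z\subseteq W$ we have $\Pi_V(Z\cup\{x\})=p_x\Pi_W(Z)$. Grouping the terms of the expected score by cardinality therefore gives

$$\mathsf{EScore}_c(\varphi,x)=\frac{p_x}{d}\sum_{0\le\ell\le k<n}c(k+1,\ell)\,\big(N_{1,k,\ell}-N_{0,k,\ell}\big).\tag{1}$$

The numbers $d\,\Pi_W(Z)$ are nonnegative integers with sum $d$, and each $Z\subseteq W$ has fewer than $2^n$ subsets. So each $N_{b,k,\ell}$ is an integer in $[0,B)$. As the exponents $bn^2+kn+\ell$ are pairwise distinct, the $N_{b,k,\ell}$ are the base-$B$ digits of

$$N=\sum_{b,k,\ell}N_{b,k,\ell}\,B^{\,bn^2+kn+\ell}.$$

*The number $N$ is a rescaled expected value.* Substitute the definition of the digits and sum over $Z$ first. Each $y\in E$ lies in $Z$, while each $y\in W\setminus E$ may lie in $Z$ or not. Distributivity thus gives

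$$\begin{aligned}
N&=d\sum_{b\in\{0,1\}}\ \sum_{E\subseteq W}\varphi_b(E)\,B^{bn^2}\sum_{Z:\,E\subseteq Z\subseteq W}\Pi_W(Z)\,B^{\,n|Z|+|E|}\\
&=d\sum_{b\in\{0,1\}}\ \sum_{E\subseteq W}\varphi_b(E)\,B^{bn^2}\prod_{y\in E}\underbrace{p_yB^{n+1}}_{u_y}\ \prod_{y\in W\setminus E}\underbrace{\big(1-p_y+p_yB^n\big)}_{v_y}.
\end{aligned}$$

Put also $u_x=B^{n^2}$ and $v_x=1$. For all $y\in V$ we have $u_y\ge0$ and $v_y\ge1$, so $q_y=u_y/(u_y+v_y)$ is a well-defined probability. A pair $(b,E)$ encodes the set $S\subseteq V$ that meets $W$ in $E$ and contains $x$ exactly when $b=1$. Hence

$$N=d\sum_{S\subseteq V}\varphi(S)\prod_{y\in S}u_y\prod_{y\in V\setminus S}v_y=\mathsf{EV}_q(\varphi)\cdot d\prod_{y\in V}(u_y+v_y).\tag{2}$$

*The reduction.* Ask the oracle for $\mathsf{EV}_q(\varphi)$, compute $N$ by (2), write it in base $B$, and return (1). The numbers $u_y$, $v_y$, $q_y$, $N$ and the factor multiplying $\mathsf{EV}_q(\varphi)$ in (2) have $O(n^2\log B)$ bits, and $\log_2B=n+\log_2d$ is at most linear in the input length. The sum (1) has at most $n^2$ terms and $c$ is tractable. So the reduction runs in polynomial time. ∎

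The oracle is never called on $\varphi_0$ or $\varphi_1$, so $\mathcal F$ needs no closure property. Probabilities equal to $0$ or $1$ need no separate treatment.

**Example 3.2.** Take $\varphi=x\lor y$ and $p_y=1/2$, so that $n=d=2$. The identities above hold for any integer $B\ge2^nd$, and we take $B=10$ for legibility. Then $q_x=10000/10001$ and $q_y=1000/1101$, and the factor in (2) is $10001\cdot1101=11011101$. Since $\mathsf{EV}_q(\varphi)=1-101/11011101$, we get

$$N=\underbrace{1101}_{b=1}\ \underbrace{1000}_{b=0}.$$

Each block lists the digits for $(k,\ell)=(1,1),(1,0),(0,1),(0,0)$. By (1), the expected score of $x$ is $\frac{p_x}{2}\big(c(2,0)+c(1,0)\big)$. For the Shapley value this is $3p_x/4$. Indeed, when $x$ is present, it receives $1/2$ if $y$ is present and $1$ otherwise.

### 3.2 From Expected Values to Expected Scores

Following [6], call $\mathcal F$ *reasonable* if $\varphi(\emptyset)$ is computable in polynomial time from $\varphi\in\mathcal F$. For the Shapley value, the converse reduction already has a short proof [6, Proposition 3.5]. We recall it so that the equivalence is proved here in full.

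**Proposition 3.3.** *If $\mathcal F$ is reasonable, then $\mathsf{EV}(\mathcal F)\le_{\mathsf P}\mathsf{EScore}_{c_{\mathrm{Shapley}}}(\mathcal F)$.*

*Proof.* In a uniformly random ordering of $Z$, the predecessors of $x\in Z$ form a given set $E\subseteq Z\setminus\{x\}$ with probability $c_{\mathrm{Shapley}}(|Z|,|E|)$. Along any ordering, the marginal contributions telescope. This gives Shapley's efficiency identity

$$\sum_{x\in Z}\mathsf{Score}_{c_{\mathrm{Shapley}}}(\varphi,Z,x)=\varphi(Z)-\varphi(\emptyset).$$

Multiplying by $\Pi_V(Z)$ and summing over $Z\subseteq V$ yields

$$\mathsf{EV}_p(\varphi)=\varphi(\emptyset)+\sum_{x\in V}\mathsf{EScore}_{c_{\mathrm{Shapley}}}(\varphi,x).$$

The right-hand side is computable in polynomial time with $|V|$ oracle calls. ∎

Together with Theorem 3.1, this gives the equivalence of [6].

**Corollary 3.4.** *If $\mathcal F$ is reasonable, then $\mathsf{EScore}_{c_{\mathrm{Shapley}}}(\mathcal F)\equiv_{\mathsf P}\mathsf{EV}(\mathcal F)$.*

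## 4 Probabilistic Databases

Fix a Boolean query $Q$. A *tuple-independent database* is a finite set $D$ of facts, each present independently with a given rational probability. As in [6, Section 5], regard $D$ as a representation of the Boolean function $D'\mapsto Q(D')$ on $2^D$, and let $\mathcal F_Q$ be the resulting class.

Then $\mathsf{EV}(\mathcal F_Q)$ is the probabilistic query evaluation problem $\mathrm{PQE}(Q)$, and $\mathsf{EScore}_c(\mathcal F_Q)$ asks for the expected score of a fact. The class is reasonable because $Q(\emptyset)$ is a constant. Theorem 3.1 and Corollary 3.4 thus specialize as follows.

**Corollary 4.1.** *For any Boolean query $Q$ and tractable $c$, the expected score of a fact in a tuple-independent database is computable in polynomial time with one call to $\mathrm{PQE}(Q)$, on the same facts with modified probabilities. Moreover, $\mathsf{EScore}_{c_{\mathrm{Shapley}}}(\mathcal F_Q)\equiv_{\mathsf P}\mathrm{PQE}(Q)$.*

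Setting all input probabilities to $1$ shows that one call also suffices for ordinary Shapley-like scores with tractable coefficients.

## 5 Related Work

**The original proof.** Two of our ingredients come from [6]. Equation (1) is the grouping by cardinalities that opens their Lemma 3.2. The product expansion appears in their Lemma 3.3. In fact, for $y\ne x$, our $q_y$ is what results from composing the changes of probabilities in their Lemmas 3.3 and 3.4, at the parameters $B^n$ and $B$.

The difference lies in how the sums in (1) are obtained. In [6], the cardinalities of $Z$ and $E$ are each isolated by an intermediate problem and an interpolation. This takes on the order of $n^2$ calls even when answers are reused, and relies on solving rational linear systems exactly in polynomial time. Both cardinalities also count $x$, whose effect is then removed by a recurrence with its own case analysis. In our proof, the bound $0\le N_{b,k,\ell}<B$ replaces both interpolations, and the weight $u_x=B^{n^2}$ replaces the recurrence.

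**Shapley-like scores and SHAP-scores.** Deutch, Frost, Kimelfeld and Monet [4] reduce the ordinary Shapley value of a fact to probabilistic query evaluation. Kara, Olteanu and Suciu [5] prove an equivalence with model counting for classes closed under OR-substitutions. Van den Broeck, Lykov, Schleich and Suciu [10] reduce the SHAP-score to expected values under product distributions. Barceló, Cominetti and Morgado [2] extend that reduction to cardinality-based power indices and, by bivariate interpolation, to interaction indices. These general reductions all use interpolation. They also concern a fixed set of players, whereas in Theorem 3.1 the coefficients depend on the size of a random set of players.

**Coefficients as digits.** Recovering a polynomial with bounded integer coefficients from its value at one large point is classical, as is merging several variables into powers of one. Both go by the name of Kronecker substitution [7, 11]. Single-point recovery also appears among Valiant's tools for reductions between counting problems [9]. Our contribution is the observation that this device collapses the whole reduction of [6] into the identity (2).

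## 6 Conclusion

For any tractable coefficient function, an expected Shapley-like score can be recovered in polynomial time from one exact expected value of the same function. The oracle query does not depend on the coefficients, so it serves all such scores of the chosen variable at once. The price is precision: the numbers involved have $O(n^2(n+\log d))$ bits, which makes the reduction unsuitable for fixed-precision arithmetic. We have not revisited the other results of [6], namely the dedicated algorithms for deterministic decomposable circuits and the converse reduction for Banzhaf values.
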